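# Which Exposure Constraints Undo Recommendation Feedback?

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that replans under exposure constraints optimizes scores that its earlier recommendations have distorted. We ask which constraints make this loop converge to the best plan for the undistorted, intrinsic scores. We model the distortion as the gradient of a convex potential of cumulative impression shares. A constraint set is *feedback-proof* if the plans converge almost surely to the intrinsic optimum for every feedback strength and almost every intrinsic score vector.

For convex constraints with an exploration floor, under smoothness and tameness conditions, we prove that a set is feedback-proof exactly when the potential is constant on its extreme points and edges. For logarithmic feedback and a matching entropy floor on a polytope, no exploration is needed, and we determine the exact threshold and regret exponent. With one user type and at least three creators, the threshold is one bit. With popularity feedback, type frequencies $q$, full eligibility, and at least two more creators than types, it is $H(q)+q_{\max}\log 2$. In that setting, Herfindahl–Hirschman ceilings and share caps fail unless they force uniform exposure. We also bound the long-run loss of the Constrained Welfare Occupancy Program under personal-affinity feedback, uniformly in its strength, given exploration, strict feasibility, and per-user floors above about one bit.

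## 1 Introduction

Recommendation scores depend on past exposure. Under a fixed softmax rule, strong feedback of this kind ends in a monopoly whose winner is decided partly by chance (Pemantle, 2007). The Constrained Welfare Occupancy Program (CWOP) of Anonymous (2027) responds by replanning each serving window under a Herfindahl–Hirschman (HHI) ceiling, share caps, and per-user entropy floors. That work certifies that served exposure meets these targets. Its utility bounds concern the distorted score of a single window, and it leaves open where the loop goes and how much intrinsic utility it loses.

Compliance does not answer these questions. A share cap of $1/m$ may only replace one accidental winner by $m$ of them. We show that some constraints remove the influence of feedback from the limit altogether, although the planner never estimates the feedback or corrects a score. A geometric condition identifies these constraints.

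The paper makes three contributions, all for impression-driven feedback and almost every fixed intrinsic score vector.

- **A characterization.** Given exploration and regularity, the loop reaches the intrinsic optimum at every feedback strength if and only if the potential is constant on the one-skeleton of the constraint set. Otherwise strong feedback causes linear regret with positive probability on an open set of scores (Section 3).
- **A sharp entropy threshold.** For logarithmic feedback on a polytope, a matching nonmaximal entropy floor works exactly when it reaches the largest entropy on an edge. This needs no exploration, and we find the almost-sure regret exponent (Section 4).
- **Consequences for exposure targets.** We compute thresholds and show that, with full eligibility and enough creators, Shannon floors are the only nontrivial ceilings on a strictly convex concentration index that undo popularity feedback. We also give an end-to-end utility bound for CWOP under affinity feedback (Section 5).

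**Related work.** Maldonado et al. (2018) and Zhu et al. (2023) prove convergence in logit markets with feedback exponent below one, to a limit that depends on the exponent. The latter also interpret the dynamics as mirror descent. The basic retraining guarantees of performative prediction require feedback below a threshold (Perdomo et al., 2020; Mendler-Dünner et al., 2020). The closest positive result is by Hardt (2026), who proves convergence of a norm-normalized retraining recursion to a stable signal direction. For scalar feedback, its geometry is a ball with a quadratic potential, which satisfies our criterion. Felzenszwalb et al. (2021) study fixed points of deterministic iterated linear optimization on convex bodies. We obtain a necessary and sufficient condition, at unrestricted strength and under random serving.

Several ideas in the proofs have precedents. Ascent along the one-skeleton goes back to Larman & Rogers (1971). Related geometry appears in reverse convex programming (Hillestad & Jacobsen, 1980) and the two-piece property (Banchoff, 1971). Our genericity lemma follows Bolte et al. (2011) and Drusvyatskiy et al. (2016). Our instability lemma is a variant of Pemantle (1990), proved by comparing two trajectories in the spirit of Jin et al. (2017).

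## 2 Preliminaries and Problem Formulation

### 2.1 Plans and Feedback

There are $U$ request types with probabilities $q_u>0$ and $C$ creators. An *outcome* is a type together with an eligible creator. Let $\Delta$ be the simplex of distributions on outcomes, and let $\mathcal D\subset\Delta$ contain those with type marginal $q$. A plan $d\in\mathcal D$ has creator marginal $R(d)$ and per-type menus $S_u(d)$. We write $H$ for entropy in nats and $\mathrm{HHI}(R)=\sum_cR_c^2$.

The targets define a nonempty compact convex set $\mathcal F$. Sections 3–4 allow any such subset of $\Delta$. Fixed intrinsic scores $r$ give utility $W(d)=\langle r,d\rangle$. Let $W^*=\max_{\mathcal F}W$. The maximizer $d^*$ is unique for almost every $r$.

Each outcome starts with a positive integer count. Every window serves a fixed number $N\ge1$ of requests. Time $t\in t_0+\mathbb Z_{\ge0}$ is the total count divided by $N$, and $\rho_t\in\Delta$ is the vector of count shares. Given a convex potential $\Psi$ and strength $\chi>0$, the loop is

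$$
s_t=r+\chi\nabla\Psi(\rho_t),\qquad d_t\in\arg\max_{d\in\mathcal F}\langle s_t,d\rangle,\qquad \rho_{t+1}=\rho_t+\frac{Y_t-\rho_t}{t+1}. \tag{1}
$$

Here $Y_t$ is the empirical distribution of $N$ independent draws from $d_t$. Ties are broken at an extreme point of $\mathcal F$, by any deterministic rule. Put $\Phi=W+\chi\Psi$.

Feedback is *logarithmic* if $\Psi(d)=-H(Ad)$ for a column-stochastic matrix $A$ without zero rows. Up to an irrelevant constant, $s_t=r+\chi A^\top\log(A\rho_t)$. The main example is

$$
s_{u,c}=r_{u,c}+\chi\big[(1-\omega)\log f_c+\omega\log n_{u,c}\big], \tag{2}
$$

where $n_{u,c}$ is the outcome count and $f_c=\sum_un_{u,c}$. It corresponds to $Ad=((1-\omega)R(d),\omega d)$, with zero rows deleted. We call $\omega=0$ *popularity feedback* and $\omega=1$ *affinity feedback*. The experiments of Anonymous (2027) use this form with $\omega=2/5$, but count clicks instead of impressions.

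### 2.2 Feedback-Proof Targets

Intrinsic regret is $\mathrm{Reg}_T=\sum_{t<T}(W^*-W(d_t))$.

**Definition 1.** The set $\mathcal F$ is *feedback-proof* if, for every $\chi>0$ and almost every $r$, we have $d_t\to d^*$ almost surely from all initial counts.

It *locks in* if there are $\gamma,\chi_0>0$ and a nonempty open set of scores such that, for each of these scores and each $\chi\ge\chi_0$, some initial counts give

$$
\Pr\big(\liminf_T\mathrm{Reg}_T/T\ge\gamma\big)\ge1/2. \tag{3}
$$

A set or function is *tame* if it is definable, with parameters, in the real exponential field. This covers every finite system of inequalities built from polynomials, exponentials, and logarithms.

**Assumption 1 (Exploration and regularity).** Every plan in $\mathcal F$ is strictly positive. The potential $\Psi$ is convex and $C^3$ on the relative interior of $\Delta$. Both $\mathcal F$ and $\Psi$ are tame.

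CWOP with its exploration floor satisfies this assumption under logarithmic feedback.

## 3 The Skeleton Criterion

### 3.1 Why Can a Constraint Cancel Feedback?

Suppose $\Psi$ is constant on the extreme points of $\mathcal F$. On these points,

$$
\langle s_t,d\rangle=W(d)-\chi D_\Psi(d,\rho_t)+\text{constant},
$$

where $D_\Psi$ is the Bregman divergence. Feedback then acts only as a charge for moving away from past exposure. The charge is quadratic for small moves, so it cannot stop an ascent that can proceed continuously.

Continuity is the remaining issue. With two creators, the menus that meet an entropy floor exactly are two isolated points, and strong feedback prevents the jump between them. With three creators and a floor in $[\log2,\log3)$, these menus form a closed curve, along which exposure can pass gradually to the better creators.

### 3.2 Limits and Their Optimality

**Proposition 1 (Limits of replanning).** *Under Assumption 1, fix $\chi>0$. For almost every $r$, almost surely $\rho_t$ and $d_t$ converge to a common limit. The limit is an extreme point of $\mathcal F$ and a strict local maximizer of $\Phi$ on $\mathcal F$.*

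The *one-skeleton* $\operatorname{skel}\mathcal F$ is the union of the faces of dimension at most one, that is, the extreme points and edges.

**Theorem 1 (Skeleton criterion).**

*(i) Under Assumption 1, if $\Psi$ is constant on $\operatorname{skel}\mathcal F$, then $\mathcal F$ is feedback-proof.*

*(ii) Suppose Assumption 1 holds or the feedback is logarithmic. If $\Psi$ is not constant on $\operatorname{skel}\mathcal F$, then $\mathcal F$ locks in. Under Assumption 1, the event in (3) has positive probability from all initial counts.*

**Proof idea.** Every suboptimal extreme point has better skeleton points arbitrarily close to it. If $\Psi$ is constant on the skeleton, such a point cannot be a local maximizer of $\Phi$. Conversely, either an extreme point has low potential or the potential dips along an edge. Strong feedback turns either defect into a barrier (Appendices A–B).

## 4 Entropy Floors and Regret

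We now remove exploration. A creator's share can then approach zero, where its score is unbounded below and its sampling noise vanishes. A sufficiently high entropy floor still recovers the creator.

**Theorem 2 (Sharp entropy threshold).** *Let the feedback be logarithmic with matrix $A$. Let $P\subset\Delta$ be a polytope that contains a strictly positive point and on which $Ad$ is not constant. For $h<\max_{d\in P}H(Ad)$, define*

$$
\mathcal F=\{d\in P:H(Ad)\ge h\},\qquad h^*=\max_{d\in\operatorname{skel}P}H(Ad).
$$

*(i) If $h<h^*$, then $\mathcal F$ locks in.*

*(ii) If $h\ge h^*$, then $\mathcal F$ is feedback-proof. For every $\chi>0$ and almost every $r$, the floor has a unique Lagrange multiplier $\tau>0$ in the intrinsic program $\max_{\mathcal F}W$. Almost surely the planner's multiplier satisfies $\lambda_t\to\chi+\tau$, and*

$$
\limsup_{T\to\infty}\frac{\log(1+\mathrm{Reg}_T)}{\log T}=\max\Big\{0,\frac{\chi-\tau}{\chi+\tau}\Big\}. \tag{4}
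$$

For one type without caps, $\lambda_t$ is a softmax temperature. The floor thus raises the limiting temperature by exactly the unknown feedback strength. Regret is subpolynomial for $\chi\le\tau$ and sublinear for every $\chi$.

**Proof idea.** If $\lambda_t\ge\chi$ eventually, a suboptimal limit would force some count to grow faster than linearly. If $\lambda_t$ tends to $\lambda<\chi$, the threshold places the limit on a face of dimension at least two. The entropy level set in that face has a tangent direction, which the planner amplifies by $\chi/\lambda>1$. Sampling noise excludes such a limit (Appendix C).

## 5 Consequences for Exposure Targets

### 5.1 Q1: How Much Entropy Is Needed?

**Corollary 1 (Explicit threshold).** *Consider feedback (2), with every creator eligible for every type. Suppose $C\ge3$, and either $\omega=1$ or $C\ge U+2$. For $h<\log C$, the constraint*

$$
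(1-\omega)H(R(d))+\omega\sum_uq_uH(S_u(d))\ge h
$$

*on $\mathcal D$ is feedback-proof if and only if $h\ge(1-\omega)H(q)+q_{\max}\log2$.*

*Proof.* The left side is $H(Ad)$ up to an additive constant, and its maximum is $\log C$. On an edge of $\mathcal D$, one type mixes two creators and all others are deterministic. Hence $\sum_uq_uH(S_u)\le q_{\max}\log2$ and $H(R)\le H(d)\le H(q)+q_{\max}\log2$. Splitting the largest type evenly attains the first bound. Using $U+1$ distinct creators also attains the second. Apply Theorem 2. □

For one type the threshold is one bit, whatever the catalog size. If that type also has a share cap $1/m$, with integer $m\le C-2$, an edge has $m-1$ capped creators and two sharing the remainder. The threshold becomes $\log m+(\log2)/m$.

Heterogeneity makes popularity feedback harder to undo, since creator entropy must exceed audience entropy. If $U$ is a multiple of $C$ and types are equally likely, a vertex already gives uniform exposure. No floor below $\log C$ then works.

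### 5.2 Q2: Can Another Concentration Index Work?

**Corollary 2 (Uniqueness of Shannon floors).** *Consider popularity feedback with full eligibility and $C\ge U+2$. Let $I$ be continuous and strictly convex on the creator simplex, and let $\mathcal K=\{I\le\eta\}$ contain more than one point. Then $\{d\in\mathcal D:R(d)\in\mathcal K\}$ locks in unless $\mathcal K=\{H\ge h\}$ for some $h\ge H(q)+q_{\max}\log2$. Every HHI ceiling above $1/C$, used alone, locks in. So does every share cap above $1/C$.*

*Proof.* Suppose there is no lock-in. Each extreme point of $\mathcal K$ is the image of an extreme plan, so by Theorem 1(ii) they all have the same entropy $h$. Concavity gives $\mathcal K\subset\{H\ge h\}$.

Points with $I=\eta$ are extreme in $\mathcal K$, so the convex set $\{H>h\}$ avoids them. This set contains the midpoint of two distinct points of $\mathcal K$, where $I<\eta$. By connectedness it lies in $\mathcal K$. Taking closures gives $\mathcal K=\{H\ge h\}$, and Corollary 1 bounds $h$.

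For $1/C<\eta<1$, the sphere $\mathrm{HHI}=\eta$ has infinitely many positive points. If $H$ were constant on it, each would satisfy $\log R_c=a+bR_c$ for some $a,b$, and so would have at most two distinct coordinates. Only finitely many points of the sphere do. Ceilings $\eta\ge1$ and share caps define polytopes, to which Theorem 2(i) applies with $h=-1$. □

### 5.3 Q3: What Does CWOP Itself Achieve?

Let $P_u$ be the simplex of type-$u$ menus with all eligible coordinates at least $\epsilon>0$. CWOP uses

$$
\mathcal F=\{d\in\mathcal D:\ \mathrm{HHI}(R)\le\eta,\ \|R\|_\infty\le\kappa,\ S_u\in P_u,\ H(S_u)\ge h_u\ \ \forall u\}.
$$

**Theorem 3 (End-to-end loss under affinity feedback).** *Let $s_{u,c}=r_{u,c}+\chi_u\log n_{u,c}$, with arbitrary fixed $\chi_u>0$. Suppose $h_u>\max_{\operatorname{skel}P_u}H$ for every $u$. Suppose some $d^0\in\mathcal F$ meets the HHI, cap, and entropy targets with slack $\delta_0\in(0,1]$. For almost every $r$ with entries in $[0,1]$, almost surely $d_t$ converges and*

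$$
\lim_{T\to\infty}\frac{\mathrm{Reg}_T}{T}\le\frac{3(C-1)q_{\max}}{\delta_0}.
$$

Any $h_u>\log2$ meets the entropy condition when $\epsilon$ is small. For equally active users the bound is $O(C/(U\delta_0))$, regardless of the feedback strengths. The proof shows that all but $C-1$ types receive optimal menus at common creator prices (Appendix D).

## 6 Conclusion

Under Assumption 1, whether exposure constraints undo feedback is decided by the potential on their one-skeleton. For logarithmic feedback, this gives exact entropy thresholds and regret exponents.

The results are asymptotic and give no finite-time bound. They assume a fixed catalog, fixed intrinsic scores, and counts of impressions. Exact cancellation requires a constraint matched to the shape of the feedback, including $\omega$ in (2), though not to its strength. Click-driven popularity with heterogeneous response rates need not have a potential and is not covered.

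## References

Anonymous. Controlling creator exposure under recommendation feedback. Under review at ICLR, 2027.

T. Banchoff. The two-piece property and tight $n$-manifolds-with-boundary in $E^n$. *Trans. AMS*, 1971.

J. Bolte, A. Daniilidis, and A. Lewis. Generic optimality conditions for semialgebraic convex programs. *Math. Oper. Res.*, 2011.

D. Drusvyatskiy, A. Ioffe, and A. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 2016.

P. Felzenszwalb, C. Klivans, and A. Paul. Iterated linear optimization. arXiv:2012.02213, 2021.

D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Ann. Probab.*, 1973.

M. Hardt. Retraining seeks stable signals. arXiv:2607.15623, 2026.

R. Hillestad and S. Jacobsen. Linear programs with an additional reverse convex constraint. *Appl. Math. Optim.*, 1980.

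C. Jin, R. Ge, P. Netrapalli, S. Kakade, and M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

D. Larman and C. Rogers. Increasing paths on the one-skeleton of a convex body and the directions of line segments on the boundary of a convex body. *Proc. London Math. Soc.*, 1971.

F. Maldonado, P. Van Hentenryck, G. Berbeglia, and F. Berbeglia. Popularity signals in trial-offer markets with social influence and position bias. *European J. Oper. Res.*, 2018.

C. Mendler-Dünner, J. Perdomo, T. Zrnic, and M. Hardt. Stochastic optimization for performative prediction. *NeurIPS*, 2020.

R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.

R. Pemantle. A survey of random processes with reinforcement. *Probab. Surveys*, 2007.

J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

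L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.

A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS*, 1996.

H. Zhu, Y. K. Cheung, and L. Xie. Stability and efficiency of personalised cultural markets. arXiv:2302.06226, 2023.

## A Dynamics of the Loop

Let $\mathbb A$ be the affine hull of $\Delta$ and $V$ its direction space. Scores matter only through their projections on $V$. Put $\xi_t=Y_t-d_t$. By (1) and Azuma's inequality,

$$
t\rho_t=t_0\rho_{t_0}+\sum_{k<t}d_k+\sum_{k<t}\xi_k,\qquad \Big|\sum_{k<t}\xi_k\Big|=O(t^{1/2+\varepsilon}) \tag{5}
$$

almost surely, for every $\varepsilon>0$. In particular, $\operatorname{dist}(\rho_t,\mathcal F)=O(t^{-1/3})$. We repeatedly use that a square-integrable martingale converges almost surely where its conditional variances are summable.

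### A.1 Generic Critical Points

We use three standard facts (Wilkie, 1996; van den Dries & Miller, 1996). A discrete tame set is finite. A tame set with empty interior is null and nowhere dense. A tame map on an open set is $C^1$ outside a closed tame set with empty interior.

Call $z\in\mathcal F$ *critical* if it maximizes $\langle\nabla\Phi(z),\cdot\rangle$ on $\mathcal F$.

**Lemma 1.** *Let $\mathcal F$ be tame, and let $\Psi$ be tame, convex, and $C^3$ on an open convex $\Omega\subset\mathbb A$. Fix $\chi>0$. For almost every $r$ there are finitely many critical points in $\mathcal F\cap\Omega$. Each such $z$, with $s=\nabla\Phi(z)$, is of one of two kinds.*

*(Regular) Every $s'$ near $s$ has a unique maximizer $x(s')$ on $\mathcal F$. The map $x$ is $C^1$, and for some $c_0>0$,*

$$
\langle s',x(s')-d\rangle\ge c_0|x(s')-d|^2\qquad(d\in\mathcal F). \tag{6}
$$

*For $X=x\circ\nabla\Phi$, the eigenvalues of $DX(z)$ are real, nonnegative, and different from one.*

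*(Flat) The point $z$ is in the relative interior of the face $G$ maximizing $s$. This face has positive dimension, and $\nabla^2\Psi(z)$ is positive definite along it. No pair $(d,s')$ near $(z,s)$ has $d$ an extreme maximizer of $s'$.*

*Proof.* Let $\pi$ be Euclidean projection onto $\mathcal F$. A point $d$ maximizes $s'\in V$ exactly when $\pi(d+s')=d$. Thus the critical points are the projections of the solutions of

$$
\mathcal T(w):=w-\pi(w)-\chi\nabla\Psi(\pi(w))=r.
$$

Outside a closed null set, $\pi$ is $C^1$ and $I-D\pi$ has locally constant rank. The locally Lipschitz map $\mathcal T$ sends the exceptional set to a null set. Its remaining critical values are null by Sard's theorem. For every other $r$, the tame set $\mathcal T^{-1}(r)$ is discrete, hence finite.

At a solution $w=z+s$, put $B=D\pi(w)$. Since $\pi$ is the 1-Lipschitz gradient of a convex function, $0\preceq B\preceq I$. The matrix $D\mathcal T=I-B-\chi\nabla^2\Psi(z)B$ is invertible. The fiber of $w\mapsto w-\pi(w)$ over $s'$ is the convex set $s'+\arg\max_{\mathcal F}\langle s',\cdot\rangle$.

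Suppose $I-B$ is invertible. By the inverse function theorem each nearby fiber has an isolated point, so it is a singleton. Thus $x$ is $C^1$, with $Dx(s)=B(I-B)^{-1}\succeq0$. The matrix $DX(z)=\chi Dx(s)\nabla^2\Psi(z)$ is a product of two positive semidefinite matrices, so its eigenvalues are real and nonnegative. Invertibility of $D\mathcal T$ excludes the eigenvalue one. The support function of $\mathcal F$ has Lipschitz gradient $x$ near $s$. For $v=d-x(s')$ this gives

$$
\langle s'+\theta v,d\rangle\le\langle s'+\theta v,x(s')\rangle+O(\theta^2|v|^2).
$$

A small fixed $\theta>0$ yields (6).

Suppose $I-B$ is singular. By the constant rank theorem, the fiber through $w$ is locally a manifold with tangent space $\ker(I-B)$. The fiber is convex, so $z$ is in the relative interior of $G$, whose direction space is this kernel. On the kernel, $D\mathcal T=-\chi\nabla^2\Psi(z)$ is injective, which gives positive definiteness. The same rank argument shows that $\pi(w')$ is not extreme for any $w'$ near $w$. □

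Taking $\Psi=0$ shows that, for tame $\mathcal F$ and almost every $r$,

$$
W^*-W(d)\ge c_0|d-d^*|^2\qquad(d\in\mathcal F). \tag{7}
$$

### A.2 Convergence of Shares

For logarithmic feedback we extend criticality to the boundary. Given a set $J$ of rows of $A$, define

$$
\mathcal F_J=\{d\in\mathcal F:(Ad)_J=0\},\qquad \Psi_J(d)=1+\sum_{j\notin J}(Ad)_j\big(\log(Ad)_j-1\big).
$$

Then $\Psi_J=\Psi$ wherever $(Ad)_J=0$. Call $z$ critical if it is critical for $(\mathcal F_J,\Psi_J)$, where $J$ is the zero set of $Az$. Lemma 1 applies to each nonempty $\mathcal F_J$, on the domain where the other rows are positive.

**Lemma 2.** *Suppose Assumption 1 holds, or the feedback is logarithmic and $\mathcal F$ is tame. For fixed $\chi$ and almost every $r$, almost surely $\rho_t$ converges to one of finitely many critical points.*

*Proof.* In both settings $\Phi(\rho_t)$ is almost surely bounded and $|s_t|=O(\log t)$. Put $g_t=\langle s_t,d_t-\rho_t\rangle$. Convexity and optimality give

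$$
\Phi(\rho_{t+1})-\Phi(\rho_t)\ge\frac{g_t+\langle s_t,\xi_t\rangle}{t+1},\qquad g_t\ge-|s_t|\operatorname{dist}(\rho_t,\mathcal F). \tag{8}
$$

The noise series converges, and $\sum g_t^-/t<\infty$ by (5). Hence $\sum g_t^+/t<\infty$.

If $z\in\mathcal F$ is not critical, a fixed improving plan shows that $g_t\ge c_1>0$ whenever $\rho_t$ is in some ball around $z$. For logarithmic feedback, take that plan in $\mathcal F_J$. The omitted rows then contribute $-\chi\sum_{j\in J}(A\rho_t)_j\log(A\rho_t)_j\ge0$.

Steps have size $O(1/t)$. Each visit to the ball of half the radius is therefore followed by a fixed positive contribution to $\sum g_t^+/t$. So $z$ is not a limit point. There are finitely many critical points and the steps vanish, so $\rho_t$ converges. □

### A.3 Unstable Limits

**Lemma 3.** *Let $z\in\Delta$ and $0\le b<1/2$. Let $X$ be a $C^1$ map into $\mathbb A$, defined near $z$, with $X(z)=z$. Suppose the eigenvalues of $DX(z)$ are real and different from $1-b$. Suppose one exceeds $1-b$ and has an eigenvector $v$ with $\operatorname{supp}v\subset\operatorname{supp}z$. Then*

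$$
\Pr\Big(t^b(\rho_t-z)\to0\ \text{ and }\ t^{1/2}(d_t-X(\rho_t))\to0\Big)=0.
$$

*Proof.* Split $V$ into the positive and negative spectral subspaces of $L=DX(z)-(1-b)I$. Lyapunov's equation gives positive definite forms $Q_\pm$ on them with $\pm2Q_\pm(y,Ly)\ge|y|^2$. Put $Q(y)=Q_+(y_+)-\varepsilon Q_-(y_-)$. For every $\varepsilon>0$, the form $y\mapsto Q(y,Ly)$ is positive definite.

The range of the multinomial covariance at plan $z$ contains $v$, so $\mathbb EQ_+(\xi_+)>0$ there. Fix $\varepsilon$ so small that $\mathbb EQ(\xi)$ has a positive lower bound for all plans near $z$.

Suppose the stated event has positive probability, and fix a small $\delta>0$. For some $T_0$, so does its subevent $E$ on which

$$
t^b|\rho_t-z|\le\delta,\qquad t^{1/2}|d_t-X(\rho_t)|\le\delta\qquad(t\ge T_0). \tag{9}
$$

By Lévy's zero–one law, there are histories up to arbitrarily large times $T$ given which $E$ has probability arbitrarily near one. Continue such a history twice, independently, using primes for the second copy. Put

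$$
Z_t=(t/T)^b(\rho_t-\rho'_t),\qquad \beta_t=(t/T)^b/t,\qquad u_t=|Z_t|^2/t+\beta_t^2.
$$

Until either copy violates (9),

$$
Z_{t+1}-Z_t=LZ_t/t+e_t+\beta_{t+1}(\xi_t-\xi'_t).
$$

Here $e_t$ is determined by the two histories and $|e_t|\le\varepsilon'(|Z_t|/t+\beta_tt^{-1/2})$, where $\varepsilon'\to0$ as $\delta\to0$ and $T\to\infty$. Also $|Z_t|\le1$, $\beta_t\ge1/t$, and $\beta_t^2\le1/(tT)$.

Let $\Gamma_t=Q(Z_{t+1})-Q(Z_t)$. Then $|\Gamma_t|=O(\beta_t|Z_t|+\beta_t^2)$. Expanding $Q$ gives, for small $\delta$ and large $T$,

$$
\mathbb E_t\Gamma_t\ge c_1u_t,\qquad \Gamma_t^2\le c_2u_t/T,\qquad T|\Gamma_t|\le c_2,
$$

with positive constants independent of $T$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, a small fixed $\theta>0$ satisfies

$$
\mathbb E_te^{-\theta T\Gamma_t}\le e^{-\theta c_1Tu_t/2}\le e^{-\theta c_1T/(2t^2)}.
$$

Therefore

$$
\exp\Big(-\theta TQ(Z_t)+\frac{\theta c_1T}{2}\sum_{T\le k<t}k^{-2}\Big),
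$$

stopped at the first violation of (9), is a nonnegative supermartingale starting at one. If both copies realize $E$, then $Z_t\to0$ and its limit is at least $e^{\theta c_1/2}$. Fatou's lemma gives $\Pr(E\mid\text{history})^2\le e^{-\theta c_1/2}$, a contradiction. □

### A.4 Proof of Proposition 1

By Lemma 2, $\rho_t$ tends to a critical point $z$. Define $M(\rho)=\Phi(\rho)+\max_{d\in\mathcal F}\langle\nabla\Phi(\rho),d-\rho\rangle$. Using $d_t$ as a candidate at time $t+1$ gives

$$
M(\rho_{t+1})-M(\rho_t)\ge\frac{\chi}{t+1}\big\langle\nabla^2\Psi(\rho_t)(d_t-\rho_t),\,d_t-\rho_t+\xi_t\big\rangle-O(t^{-2}).
$$

If $z$ were flat, every limit point of the extreme plans $d_t$ would lie in $G\setminus\{z\}$. The quadratic term would then have positive lower limit. The noise series converges, so $M(\rho_t)\to\infty$, which is impossible.

Thus $z$ is regular. It is a unique maximizer, hence extreme, and eventually $d_t=X(\rho_t)\to z$. Lemma 3 with $b=0$ shows that almost surely all eigenvalues of $DX(z)$ lie in $[0,1)$. The iterates of $X$ from any nearby $d\in\mathcal F$ therefore converge to $z$. Convexity gives $\Phi(X(d))\ge\Phi(d)$ at each iteration, so $\Phi(d)\le\Phi(z)$. A nearby point with equality would also be a local maximizer, hence critical. Critical points are isolated, so the maximum is strict. □

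## B Proof of Theorem 1

### B.1 Sufficiency

Let $z$ be the limit in Proposition 1, and suppose $W(z)<W^*$. Fix $\delta>0$. Since $z$ is extreme, it is outside the compact set $\operatorname{conv}\{d\in\mathcal F:|d-z|\ge\delta\}$. So is $z_\theta=(1-\theta)z+\theta d^*$ for small $\theta>0$. The slice $\mathcal F\cap\{W=W(z_\theta)\}$ therefore has an extreme point $d$ within $\delta$ of $z$.

This $d$ lies in $\operatorname{skel}\mathcal F$. Otherwise it would be relatively interior to a face of dimension at least two, and the slice would contain a segment centered at $d$. Thus $\Psi(d)=\Psi(z)$ and $W(d)>W(z)$. As $\delta$ is arbitrary, this contradicts local maximality. □

### B.2 Necessity

**Lemma 4 (Trapping).** *In either setting of Theorem 1(ii), let $\mathcal O$ be open in $\mathcal F$, with boundary $\partial\mathcal O$ in $\mathcal F$. Suppose $e\in\mathcal O$ and $\Phi(e)>\max_{\partial\mathcal O}\Phi$. If $|\rho_{t_0}-e|=O(1/t_0)$, then with probability tending to one as $t_0\to\infty$, all limit points of $\rho_t$ lie in $\overline{\mathcal O}$.*

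*Proof.* Choose $\theta$ strictly between $\max_{\partial\mathcal O}\Phi$ and $\Phi(e)$. By (5) and Azuma's inequality, with probability tending to one, $\operatorname{dist}(\rho_t,\mathcal F)\le t^{-1/3}$ for all $t\ge t_0$. Until this bound fails, $|s_t|=O(\log t)$ with a deterministic constant.

Sum (8) and apply Doob's inequality to the stopped noise. With probability tending to one, $\inf_t\Phi(\rho_t)\ge\Phi(e)-o(1)$. By uniform continuity, every $\pi(\rho_t)$ then lies in $\mathcal F\cap\{\Phi\ge\theta\}$. The parts of this set inside and outside $\mathcal O$ are disjoint compact sets. The projections start in the first part and move by at most $2/t_0$ per step, so they remain there. □

Let $\psi=\max_{\mathcal F}\Psi$. We construct a score $r$, an open $\mathcal O$, a point $e\in\mathcal O$ with $\Psi(e)=\psi$, and $\varepsilon>0$ such that:

- (a) $\max_{\overline{\mathcal O}}W<W^*$;
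- (b) each point of $\partial\mathcal O$ has $\Psi=\psi-\varepsilon$ or $W=w_0$, for a fixed $w_0<W(e)$.

**Case 1: an extreme point $e'$ has $\Psi(e')<\psi$.** Take $\varepsilon<\psi-\Psi(e')$, let $\mathcal O=\mathcal F\cap\{\Psi>\psi-\varepsilon\}$, and let $e$ maximize $\Psi$. Extremality gives $e'\notin\operatorname{conv}\overline{\mathcal O}$. A separating functional $r$ gives (a), and (b) is immediate.

**Case 2: $\Psi=\psi$ at every extreme point.** Then $\Psi$ is nonconstant on an edge $[e,e']$. By convexity its midpoint $m$ has $\Psi(m)<\psi$. Take $\varepsilon<\psi-\Psi(m)$, and let $\Pi$ be the hyperplane bisecting the edge.

The compact set $K=\mathcal F\cap\Pi\cap\{\Psi\ge\psi-\varepsilon\}$ misses the edge. Since the edge is a face, $\operatorname{conv}K$ misses its entire line. Separate these two sets, and perturb the functional so that it has a unique maximizer on $\mathcal F$. This gives $r$ and $w_0$ with

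$$
\max_KW<w_0<\min\{W(e),W(e')\},
$$

where $\max\emptyset=-\infty$. The closure of $\mathcal F\cap\{\Psi>\psi-\varepsilon,\ W>w_0\}$ misses $\Pi$. The two sides of this set thus have disjoint closures, and each contains an endpoint of the edge. Let $\mathcal O$ be a side whose closure omits $d^*$, and call its endpoint $e$. Then (a) and (b) hold.

In both cases, (b) gives $\Phi(e)>\max_{\partial\mathcal O}\Phi$ for all large $\chi$, uniformly over scores near $r$. For those scores, (a) holds with a uniform gap $\gamma$. Lemma 4 and the identity $\mathrm{Reg}_T/T=W^*-W(\rho_T)+o(1)$ prove (3).

Under Assumption 1, $e$ is strictly positive and every outcome has positive probability in every window. The counts required by Lemma 4 are therefore reached with positive probability from any initial counts. □

## C Proof of Theorem 2

### C.1 Below the Threshold

A point of $\operatorname{skel}P$ with entropy $h^*>h$ belongs to $\operatorname{skel}\mathcal F$. Suppose $H(Ad)$ were constant on $\operatorname{skel}\mathcal F$. By concavity it would be at least $h^*$ on $\mathcal F$. The floor would never be tight, so $\mathcal F=P$ by connectedness. Strict concavity would then make $Ad$ constant on every edge of $P$, and hence on $P$. This is excluded, so Theorem 1(ii) applies. □

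### C.2 At and Above the Threshold

Let $h\ge h^*$. A plan with $H(Ad)>h$ is not a vertex of $P$, and $\mathcal F$ coincides with $P$ near it. Hence every extreme plan has $H(Ad)=h$.

Fix $\chi$. Take $r$ outside the null sets of Lemmas 1–2 and (7), and not orthogonal to any edge of $P$. Fix a critical point $z$ and work on the event $\rho_t\to z$. Let $J$ be the zero set of $Az$, and let $P_J=\{d\in P:(Ad)_J=0\}$. Write

$$
a_t=A\rho_t,\quad p_t=Ad_t,\quad \hat p_t=AY_t,\quad \mu_t=\sum_{j\in J}a_{t,j},\quad m_t=\sum_{j\in J}p_{t,j}.
$$

Put $\tilde s_t=r+\chi\nabla\Psi_J(\rho_t)$, which is $s_t$ with the rows in $J$ omitted. If $J$ is empty, terms involving $m_t$ are zero.

**Step 1: $H(Az)=h$ and $d_t\to z$.** Optimality gives

$$
\langle\tilde s_t,d_t\rangle+\chi m_t\log\mu_t\ \ge\ \langle s_t,d_t\rangle\ \ge\ \max_{d\in\mathcal F_J}\langle\tilde s_t,d\rangle. \tag{10}
$$

Since $\mu_t\to0$, we get $m_t\to0$. Every limit point of $d_t$ therefore maximizes $s:=\lim\tilde s_t$ on $\mathcal F_J$.

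The values $M_t=\langle s_t,d_t\rangle$ are bounded above. Use $d_t$ as a candidate at time $t+1$, and apply $\log(1+y)\ge y/(1+y)$. This gives

$$
M_{t+1}-M_t\ge\chi\Big(\sum_{j\notin J}\frac{p_{t,j}\hat p_{t,j}}{ta_{t,j}+1}-\frac1t\Big).
$$

The right side has conditional variance $O(t^{-2})$ and conditional mean

$$
\frac\chi t\Big(\sum_{j\notin J}\frac{(p_{t,j}-(Az)_j)^2}{(Az)_j}+o(1)\Big).
$$

Hence $\liminf|p_t-Az|=0$. Since $H(p_t)=h$, we obtain $H(Az)=h$.

Thus $z$ maximizes $\Psi_J$ on $\mathcal F_J$, which a flat point cannot do. So $z$ is regular for $(\mathcal F_J,\Psi_J)$, and $d_t\to z$. Let $x$ and $X$ be its maps from Lemma 1.

**Step 2: the multiplier.** Let $G\subset P_J$ be the face of $P$ containing $z$ in its relative interior, with direction space $V_G$.

We claim that $\dim G\ge1$. If $z$ were a vertex, $h\ge h^*$ would make it an entropy maximizer on every incident edge. An edge leaving $P_J$ has infinite entropy derivative, so there is none, and $P=P_J$. Entropy would then be differentiable at $z$, with nonpositive derivative on the cone generated by the edges. This would give $h=\max_PH(Ad)$, contrary to assumption.

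By Slater's condition, $d_t$ maximizes $\langle s_t,d\rangle+\lambda_tH(Ad)$ on $P$ for some $\lambda_t\ge0$. For large $t$, the smallest face containing $d_t$ contains $G$. Hence $\tilde s_t-\lambda_t\nabla\Psi_J(d_t)$ is orthogonal to $V_G$.

Let $r_G\ne0$ and $g$ be the projections of $r$ and $\nabla\Psi_J(z)$ on $V_G$. If $g=0$, then $\lambda_t\to\infty$. Otherwise

$$
\lambda_t\to\lambda,\qquad r_G=(\lambda-\chi)g,\qquad\lambda\ne\chi. \tag{11}
$$

**Step 3: an eigenvector when $g\ne0$.** If $G$ were an edge, $z$ would maximize entropy on it, giving $g=0$. So $\dim G\ge2$, and there is a nonzero $v\in V_G$ orthogonal to $g$. Choose a smooth curve $z(\theta)$ in $G$, of constant entropy $h$, with $z(0)=z$ and $z'(0)=v$.

The face $G$ contains points of entropy above $h$. The Karush–Kuhn–Tucker conditions on $P_J$ therefore give $s=\nu+\lambda\nabla\Psi_J(z)$, with $\nu$ normal to $P_J$ at $z$. Projection on $V_G$ identifies this multiplier with the one in (11). The vector $\nu$ is also normal at $z(\theta)$, so

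$$
x\big(\nu+\lambda\nabla\Psi_J(z(\theta))\big)=z(\theta).
$$

Differentiating shows that $\lambda>0$ and

$$
DX(z)v=(\chi/\lambda)v. \tag{12}
$$

Also $\operatorname{supp}v\subset\operatorname{supp}z$, because $z$ is relatively interior to $G$.

**Step 4: the case $\lambda<\chi$ has probability zero.** Since $P$ is a polytope, some $d'_t\in P_J$ is within $O(m_t)$ of $d_t$. Compare their Lagrangian values. The terms outside $J$ are uniformly Lipschitz near $z$, so

$$
0\le O(m_t)+\chi m_t\log\mu_t+\lambda_tm_t\log(|J|/m_t).
$$

Hence $m_t=O(\mu_t^{1+\delta})$ for some $\delta>0$. If $J\ne\emptyset$, the process

$$
t\mu_t\prod_{k<t}\Big(1+\frac{m_k}{k\mu_k}\Big)^{-1}
$$

is a positive martingale, so it is almost surely bounded. Since $m_k/\mu_k\to0$, it follows that $\mu_t\le t^{-1+o(1)}$. Thus $m_t\log(1/m_t)=o(1/t)$.

Now $H(Ad'_t)\ge h-o(1/t)$. Mixing $d'_t$ with a fixed point of $G$ of entropy above $h$ gives a point of $\mathcal F_J$ within $o(1/t)$ of $d_t$. By (10), that point is within $o(1/t)$ of optimal for $\tilde s_t$. By (6), $|d_t-X(\rho_t)|=o(t^{-1/2})$. Equation (12) and Lemma 3 with $b=0$ show that this event is null.

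**Step 5: the remaining limits are optimal.** We may now assume $\lambda_t\ge\chi$ for large $t$. A positive multiplier forces $p_t>0$, since otherwise moving toward a positive point of $P$ would have infinite derivative. Put $p^*=Ad^*$. First-order optimality of $d_t$ toward $d^*$, together with $H(p_t)=H(p^*)=h$, gives the three-point inequality

$$
W^*-W(d_t)+\lambda_t\mathrm{KL}(p^*\|p_t)+\chi\mathrm{KL}(p_t\|a_t)\le\chi\mathrm{KL}(p^*\|a_t). \tag{13}
$$

Consequently,

$$
\frac{W^*-W(d_t)}{\chi}\le\sum_jp_j^*\log\frac{p_{t,j}}{a_{t,j}}\le\sum_jp_j^*\frac{p_{t,j}}{a_{t,j}}-1. \tag{14}
$$

For each $j$, the sequence $F_t=ta_{t,j}\le t$ has increments $\hat p_{t,j}\in[0,1]$. Thus

$$
\sum_{k<t}\frac{\hat p_{k,j}}{F_k}\le\log\frac{F_t}{F_{t_0}}+\frac1{F_{t_0}}.
$$

For bounded nonnegative adapted variables, the sum is almost surely asymptotic to the sum of conditional means wherever the latter diverges (Freedman, 1973). Hence $\sum_{k<t}p_{k,j}/(ka_{k,j})\le(1+o(1))\log t$.

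Divide (14) by $t$ and sum. We obtain $\sum_{k<t}(W^*-W(d_k))/k=o(\log t)$. Since $d_k\to z$, this forces $z=d^*$. So $\mathcal F$ is feedback-proof.

### C.3 The Regret Exponent

A multiplier $\tau\ge0$ for the intrinsic program satisfies $r_G=\tau g$. It is therefore unique and positive, and $p^*>0$. So $J=\emptyset$, eventually $d_t=X(\rho_t)$, and (11) gives $\lambda=\chi+\tau$. Put $\alpha=\chi/(\chi+\tau)$.

**Upper bound.** First-order optimality at $d^*$ gives $W^*-W(d_t)\ge\tau\mathrm{KL}(p_t\|p^*)$. In the norm $\|y\|^2=\sum_jy_j^2/p_j^*$, let $u_t=\|p_t-p^*\|$ and $e_t=\|a_t-p^*\|$. Each divergence in (13) is $1/2+o(1)$ times the corresponding squared distance. Hence

$$
(\tau+\lambda)u_t^2+\chi(u_t-e_t)^2\le(\chi+o(1))e_t^2,
$$

which gives $u_t\le(\alpha+o(1))e_t$. By (5), for each $\varepsilon>0$,

$$
te_t\le O(t^{1/2+\varepsilon})+(\alpha+\varepsilon)\sum_{k<t}e_k.
$$

The discrete Gronwall inequality yields $e_t\le t^{\max\{\alpha,1/2\}-1+o(1)}$. By (13), $W^*-W(d_t)=O(e_t^2)$. Summing gives the upper bound in (4), since $2\alpha-1=(\chi-\tau)/(\chi+\tau)$.

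**Lower bound.** Only $\alpha>1/2$ needs proof. Choose $b\in(1-\alpha,1/2)$ such that $1-b$ is not an eigenvalue of $DX(d^*)$. By (12) and Lemma 3, almost surely $\limsup_tt^b|\rho_t-d^*|>0$. By (5), $\sum_{t<T}|d_t-d^*|$ exceeds a positive multiple of $T^{1-b}$ infinitely often. Cauchy–Schwarz and (7) give $\limsup_T\mathrm{Reg}_T/T^{1-2b}>0$. Let $b$ decrease to $1-\alpha$ along a sequence. □

## D Proof of Theorem 3

Apply Proposition 1 with $\chi=1$ and $\Psi(d)=\sum_{u,c}\chi_ud_{u,c}(\log d_{u,c}-1)$. Its gradient gives the stated scores up to per-type constants, which do not affect the plan. On $\mathcal D$,

$$
\Phi=\sum_uq_u\big[\langle r_u,S_u\rangle-\chi_uH(S_u)\big]+\text{constant}.
$$

It suffices to bound $W^*-W(z)$ at a strict local maximizer $z$.

**Creator prices.** Let $\mathcal K$ be the convex set of creator marginals satisfying both ceilings, and let $\mathcal F_u=P_u\cap\{H\ge h_u\}$. Maximize $\Phi-k\operatorname{dist}^2(R,\mathcal K)$ over plans with all $S_u\in\mathcal F_u$, in a small closed ball around $z$. The maximizers $d^k$ tend to $z$ as $k\to\infty$. Fix $k$ so large that $d^k$ is inside the ball. Write $S_u$ for its menus and $\zeta$ for the gradient of the penalty at $R(d^k)$.

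Call $u$ *bad* if $S_u$ does not maximize $\langle r_u-\zeta,\cdot\rangle$ on $\mathcal F_u$. We show that each bad type has a smooth two-sided curve through $S_u$ in $\mathcal F_u$ along which

$$
\phi_u=\langle r_u-\zeta,\cdot\rangle-\chi_uH
$$

has positive second derivative. The first derivative then vanishes by local maximality.

By the assumption on $h_u$, the smallest face $G_u$ of $P_u$ containing $S_u$ has dimension at least two. If the floor is slack, any line in $G_u$ works, since $-\chi_uH$ has positive definite Hessian.

If the floor is tight, choose a nonzero direction $v_u$ of $G_u$ orthogonal to $\nabla H(S_u)$. Since $u$ is bad, some $S'\in\mathcal F_u$ has $\langle r_u-\zeta,S'-S_u\rangle>0$. A small mixture with the witness ensures $H(S')>h_u$, so $\langle\nabla H(S_u),S'-S_u\rangle>0$. The implicit function theorem gives a curve

$$
S_u+\theta v_u+\varphi(\theta)(S'-S_u)
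$$

of entropy $h_u$, with $\varphi(0)=\varphi'(0)=0$ and $\varphi''(0)>0$. For small $|\theta|$ it lies in $P_u$, and it has the required second derivative.

**At most $C-1$ types are bad.** The tangents $v_u$ of these curves lie in the $(C-1)$-dimensional space of zero-sum creator vectors. If $C$ types were bad, there would be coefficients $b_u$, not all zero, with $\sum_uq_ub_uv_u=0$. Move each such menu to parameter $b_u\theta$ on its curve. The marginal $R$ changes by $O(\theta^2)$, so the penalty differs from its linearization by $O(\theta^4)$. Meanwhile $\sum_uq_u\phi_u$ increases at order $\theta^2$. This contradicts maximality of $d^k$.

**Utility accounting.** Let $q_B\le(C-1)q_{\max}$ be the mass of the bad types, and put $\vartheta=2q_B/\delta_0$. We claim that $W(d^k)\ge W^*-3q_B/\delta_0$. This is trivial if $\vartheta>1$.

Otherwise, let $d'$ agree with $d^k$ on bad types and with $(1-\vartheta)d^*+\vartheta d^0$ on the rest. The mixture has slack $2q_B$ in both ceilings. Replacing its bad menus changes each share by at most $q_B$ and HHI by at most $2q_B$. Thus $R(d')\in\mathcal K$ and $W(d')\ge W^*-\vartheta-q_B$. Optimality of the other types and convexity of the penalty give

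$$
W(d')-W(d^k)\le\langle\zeta,R(d')-R(d^k)\rangle\le0.
$$

This proves the claim. Letting $k\to\infty$ gives $W^*-W(z)\le3(C-1)q_{\max}/\delta_0$. □
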